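\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\proofof}[1]{\vspace{10pt}\noindent\textbf{Proof of #1: }}
\newcommand{\pf}{\noindent\textit{\textbf{Proof:}} }
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf WHEN TWO CONSECUTIVE RETURNS}
\vspace{2pt}
\centerline{\large\bf DETERMINE AN ARCH($\infty$) MODEL}
\vspace{20pt}

\begin{quotation}
\noindent\textbf{Abstract}:
Nonparametric analysis of volatility is easiest when a return is conditioned on a single lag, while GARCH models and their long memory variants depend on infinitely many lags. In this paper we ask how much of such a model can be recovered from one lag. We work in the class of stationary $ARCH(\infty)$ models with an unknown continuous nonconstant news function, an unknown bounded, continuous and positive error density, and unknown positive weights whose successive ratios have a positive limit. After normalization, the law of two consecutive returns always determines the news function, and it determines the error density up to one real parameter. Our main result is that it determines the whole model, every weight included, under the following conditions on the true model alone: the news function is quadratic on each half-line; the error density has a bounded analytic extension to a double sector around the real axis, with power tails or at least stretched exponential decay; the ratios other than their limit are distinct; and the first ARCH coefficient avoids one exceptional value. For Gaussian errors and a symmetric quadratic news function, it is enough that the weights decrease strictly. In particular, the result covers all stationary Gaussian GARCH models with positive coefficients and orders one or two, almost all those of higher orders, and stationary Gaussian $FIGARCH(0,d,0)$ models. In contrast, the conditional variance given one lag does not identify the members of the class.\par

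\vspace{9pt}
\noindent{\it\textbf{Key words and phrases:}}
$ARCH(\infty)$ models, identification, Markovian projection, News Impact Curve.
\end{quotation}

\section{Introduction}

Since \cite{EngNg93}, volatility models have been compared through the response of the conditional variance to the latest return. The difficulty in estimating this response without a parametric form is that volatility also depends on all the earlier returns. The literature has dealt with this memory by adding lags, by reconstructing a latent state, or by imposing an additive structure.

The local polynomial estimator of \cite{HarTsy97} conditions on the observed past, and its accuracy deteriorates as lags are added. The procedure of \cite{BuhMcN02} uses the lagged volatility as a second, latent, covariate. Nearly optimal rates for this model are given by \cite{MeiKre16} and \cite{DenSheCha26}. In \cite{LinMam05}, the variance is a weighted sum of an unknown news function of all past returns, with weights in a parametric family. A more radical proposal is due to Giordano and Parrella \cite{GioPar16}. They derive the conditional variance of a $GARCH(1,1)$ return given the previous return alone. They then argue that the nonlinear shape of this function absorbs the other lags, so that a nonparametric model with one observed covariate can stand in for an $ARCH(\infty)$ model.

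There are two obstacles to this view: i) their calculation is an identity between conditional variances, and it does not make the returns a Markov chain; ii) it is not clear that anything about the discarded lags can be recovered afterwards. For a Gaussian linear process, for example, two consecutive observations reveal only one autocorrelation. The standard identification theorems for GARCH and observation-driven models \cite{BerHorKok03,DouRouSim21} do not address the second point, because they compare conditional laws given the entire past.

In this paper we show that the idea of \cite{GioPar16} is correct for a large family of $ARCH(\infty)$ models, provided that one keeps the conditional \emph{distribution} given one lag. We allow three infinite-dimensional unknowns: the news function, the error density and the weights. The weights are positive, and their successive ratios have a positive limit. We prove that the law of two consecutive returns determines: \emph{a}) the news function, for every model of the class (Theorem \ref{th1}); \emph{b}) the error density, if the news function is piecewise quadratic, the density is analytic and one exceptional parameter value is excluded (Theorem \ref{th2}); \emph{c}) all the weights, under a further tail condition and a condition that excludes tied ratios, or for strictly decreasing weights in the symmetric Gaussian case (Theorem \ref{th3}). The extra conditions in \emph{b}) and \emph{c}) concern the true model only. Its competitor may be any member of the class.

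The closest results that we know concern other models. Three consecutive observations generically identify a finite hidden Markov model with a large enough alphabet \cite{AllMatRho09}, and a few more identify models with a continuous hidden state, under invertibility conditions on integral operators \cite{HuShu12}. Two observations suffice in translation models where the noise is independent of the hidden process \cite{GasRou16,GasLeCLeh20}. Here the errors drive the hidden process, whose state is in general infinite-dimensional. Another precedent is the theorem that two linear forms in finitely many independent non-Gaussian variables determine the ratios of their coefficients \cite[Chapter 10]{KagLinRao73}. We also meet two linear forms, but they are latent and involve infinitely many dependent variables. The law of two consecutive GARCH returns has been studied as a copula model in \cite{DiaHanMcN24}. To our knowledge, it has not been shown before to determine an infinite sequence of ARCH weights.

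Our proofs examine calm periods, when the volatility is close to its lower bound. A regular variation argument at this bound separates the errors from the volatility. This leaves the joint law of two weighted sums of past news, to which each lag contributes along its own ray in the plane. We isolate one ray at a time by contour deformation. The infinitely many remote lags cannot cancel its contribution, since they all lie on the same side of it. This is the principle behind Holmgren's uniqueness theorem \cite[Section 8.5]{Hor90}, which we use in an elementary Phragm\'en--Lindel\"of form.

The paper proceeds as follows. Section \ref{setup} defines the class and identifies the news function. The error density and the weights are treated in sections \ref{errors} and \ref{weights}, respectively. Section \ref{appl} applies the results to standard models, and section \ref{final} concludes. The formal assumptions and the proofs are in Appendix \ref{appA}, and the auxiliary lemmas in Appendix \ref{appB}.

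\section{A nonparametric setup for volatility with infinite memory}\label{setup}

Let $\{X_t\}$ be a strictly stationary process such that
\begin{equation}\label{model}
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=1+\sum_{j\ge1}a_j\,g(X_{t-j}),\qquad a_1=1,\qquad t\in\mathbb{Z}.
\end{equation}
The error $\varepsilon_t$ is independent of the past and has a bounded, continuous and positive density $q$. The \emph{news function} $g$ is continuous and nonconstant, with $\inf g=0$. The weights $a=(a_j)$ are positive, and
\[
r_j:=a_{j+1}/a_j\longrightarrow\beta\in(0,\infty).
\]
These are the assumptions (a) of the Appendix, and $\cA$ denotes the class of models that satisfy them. No moment or mixing condition is imposed.

The two unit constants in (\ref{model}) are normalizations. A model with variance $\omega+\sum_j\psi_jG(X_{t-j})$, where $\omega>0$ and $\inf G=0$, takes the form (\ref{model}) if we put $a_j=\psi_j/\psi_1$ and $g=\psi_1G/\omega$, and multiply the errors by $\sqrt\omega$. When the original errors have unit second moment, we recover $\omega=\int x^2q(x)\,dx$. The $GARCH(1,1)$ model corresponds to $a_j=\beta^{j-1}$ and $g(x)=\alpha x^2$.

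To each model we associate its \emph{one-lag model}, the Markov chain whose transition law is the law of $X_1$ given $X_0$. This is a discrete analogue of the Markovian projection of \cite{Gyo86}. Its transition density is positive, so it has only one invariant law. Hence, knowing the one-lag model is the same as knowing the law of $(X_0,X_1)$. We say that a model is \emph{determined by two returns} if every model in $\cA$ with the same law of $(X_0,X_1)$ has the same triple $(g,q,a)$. Throughout, a tilde marks the objects of a second model.

\begin{theorem}\label{th1}
If two models in $\cA$ have the same law of $(X_0,X_1)$, then $\tilde g=g$, and there are $\rho\in\R$ and a normalizing constant $C$ such that
\begin{equation}\label{tilt}
\tilde q(x)=C\,\{1+g(x)\}^{-\rho}\,q(x),\qquad x\in\R.
\end{equation}
\end{theorem}

\subsection{What the one-lag News Impact Curve leaves undetermined}

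The News Impact Curve proposed in \cite{GioPar16} is $m(x)=E(X_1^2|X_0=x)$. The next result explains why we keep more than this conditional moment. It is a simple discrete-time instance of the inversion problem studied for diffusions in \cite{LacShkZha20}.

\begin{proposition}\label{prop1}
Let $q_0$ be a bounded, continuous and positive density with mean zero and unit variance. Let $m$ be continuous and nonconstant, with $m_-=\inf m>0$ and $m_+=\sup m<\infty$. For every $0<\beta<m_-/(m_-+m_+)$, there is a model in $\cA$ with weights $a_j=\beta^{j-1}$, with error density $q_0$ up to scale, and with $E(X_1^2|X_0=x)=m(x)$.
\end{proposition}

So, when the news function is unknown, one curve can be compatible with a whole interval of persistence values, even if the shape of the error density is known.

\section{Identification of the error density}\label{errors}

We now suppose that the true news function is
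\begin{equation}\label{quad}
g(x)=\alpha_+x^2\quad(x\ge0),\qquad g(x)=\alpha_-x^2\quad(x<0),\qquad \alpha_\pm>0,
\end{equation}
which allows for leverage effects. We also suppose that the true density $q$ has a bounded analytic extension to a double sector around the real axis. Normal and Student densities have this property, and so do their finite location-scale mixtures. Finally, if $\cR\le\infty$ is the radius of convergence of $q$ at zero, we exclude the case $\alpha_+=\alpha_-=\cR^{-2}$. These are the assumptions (b1)--(b3). The last one always holds for Gaussian errors.

The past enters the law of $(X_0,X_1)$ through the two sums
\begin{equation}\label{ZW}
Z=\sum_{j\ge1}a_jg(X_{-j}),\qquad W=\sum_{j\ge1}a_{j+1}g(X_{-j}),
\end{equation}
since $\sigma_0^2=1+Z$ and $\sigma_1^2=1+g(X_0)+W$.

\begin{theorem}\label{th2}
Suppose that two models in $\cA$ have the same law of $(X_0,X_1)$, and that the first satisfies (b1)--(b3). Then $\tilde q=q$, and $(\tilde Z,\tilde W)$ has the same law as $(Z,W)$.
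\end{theorem}

\begin{remark}
The factor in (\ref{tilt}) does occur among models of finite order. Fix $\nu>2$. The densities $f_n(x)\propto(1+|x|^2)^{-(\nu+n)/2}$ on $\R^n$ are exchangeable and consistent. For each $p\ge1$, they define a stationary Markov chain of order $p$ whose blocks of length $p+1$ have density $f_{p+1}$; compare \cite{Spa94}. This chain satisfies (\ref{model}) with $g(x)=x^2$, $a_1=\dots=a_p=1$, $a_j=0$ for $j>p$, and $q(x)\propto(1+x^2)^{-(\nu+p+1)/2}$. The density of $(X_0,X_1)$ is $f_2$ for every $p$. These models lie outside $\cA$, and they have exactly the parameter value excluded by (b3).
\end{remark}

\section{Identification of the lag weights}\label{weights}

The main result uses two more conditions. Assumption (b4) says that $q$ has a power tail or decays at least as fast as a stretched exponential. Assumption (b5) says that no value other than $\beta$ is taken twice by the ratios $r_j$.

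\begin{theorem}\label{th3}
Suppose that two models in $\cA$ have the same law of $(X_0,X_1)$, and that the first satisfies (b1)--(b3). Then:
\begin{itemize}
\item[(i)] $\tilde\beta=\beta$, and each $r\ne\beta$ occurs equally often in $(r_j)$ and in $(\tilde r_j)$;
\item[(ii)] if the first model also satisfies (b4) and (b5), then $(\tilde g,\tilde q,\tilde a)=(g,q,a)$;
\item[(iii)] the same conclusion holds without (b5) if $q$ is a centered normal density, $\alpha_+=\alpha_-$, and $(a_j)$ is strictly decreasing.
\end{itemize}
\end{theorem}

To see how a bivariate law can contain an ordered infinite sequence, write
\[
(Z,W)=\sum_{j\ge1}a_jg(X_{-j})\,(1,r_j).
\]
Lag $j$ contributes along the ray of slope $r_j$. Let $Q$ be the density of $g(\varepsilon_0)^{1/2}$. If $k$ is the only lag with ratio $r\ne\beta$, Lemma \ref{lemray} extracts from the law of $(Z,W)$, up to a constant factor, the function
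\begin{equation}\label{single}
A_r(\eta)=\int_0^\infty e^{-\eta a_ku^2}\,Q(u)\prod_{i=1}^{k-1}(1+a_iu^2)^{-1/2}\,du,\qquad\eta>0.
\end{equation}
It describes an isolated shock at lag $k$, followed by $k-1$ returns close to zero. The shock raises the volatility, so each of these quiet returns becomes less likely and contributes one factor to the product. The number of factors reveals the lag.

\section{Application to GARCH and long memory models}\label{appl}

Consider, in the usual parameterization, the recursion
\begin{equation}\label{garch}
\sigma_t^2=\alpha_0+\sum_{i=1}^{p}\alpha_i(|X_{t-i}|-\gamma X_{t-i})^2+\sum_{j=1}^{p'}\beta_j\sigma_{t-j}^2,
\end{equation}
with $p,p'\ge1$, all $\alpha_i,\beta_j>0$, $\sum_j\beta_j<1$ and $|\gamma|<1$. For $\gamma=0$ this is the model of \cite{Bol86}.

\begin{corollary}\label{cor1}
Let $X_t=\sigma_t\varepsilon_t$ be a strictly stationary nonanticipative solution of (\ref{garch}). Let the errors be standard normal, or Student with $\nu>2$ degrees of freedom and unit variance. In the Student case, assume that $\gamma\ne0$ or $\alpha_1(\nu-2)\ne1$. If $p,p'\le2$, the model is determined by two returns. For arbitrary orders, the same holds whenever $(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_{p'})$ lies outside a fixed Lebesgue null set.
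\end{corollary}

\begin{corollary}\label{cor2}
Let a model in $\cA$ have centered normal or Student errors and satisfy (b1) and (b3). Suppose that, for some $0<d<1$, either $a_j=j^{-1-d}$ or the $a_j$ are proportional to the coefficients of $1-(1-z)^d$. Then the model is determined by two returns.
\end{corollary}

The second choice of weights includes the $FIGARCH(0,d,0)$ model, whenever it has a stationary nonanticipative solution with positive intercept. Sufficient conditions for this are given in \cite{DouRouSou08}.

\begin{remark}
The competitor in these corollaries may have other orders, long memory, a nonparametric news function and a nonsmooth error density. For an ergodic series from one of these models, the scatter plot of $X_t$ against $X_{t-1}$ therefore determines, in the limit, the conditional law of a return given its entire past. This is a statement about identification. The proofs use rare calm periods and analytic continuation, and they give no rate of estimation.
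\end{remark}

\section{Conclusions}\label{final}

We have studied what one lag reveals about a volatility model with infinite memory. Within the class $\cA$, the findings are:
\begin{itemize}
\item the one-lag model always determines the news function, and leaves at most one free parameter in the error density;
\item under the assumptions (b), it determines the error density and all the weights, so that passing to one lag loses no information about the specification;
\item for Gaussian errors and symmetric quadratic news, strict decrease of the weights is enough for this conclusion;
\item the one-lag News Impact Curve alone does not identify the members of $\cA$.
\end{itemize}
We do not know whether (b3)--(b5) are necessary inside $\cA$, nor whether the curve alone suffices when the news function is known to be quadratic.

\appendix
\section{Assumptions and Proofs}\label{appA}

The first group of assumptions defines the class $\cA$.

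\vspace{10pt}\noindent\textbf{Assumptions (a)}
\begin{enumerate}
\item[(a1)] The process $\{X_t\}$ is strictly stationary and satisfies (\ref{model}), with an almost surely convergent series. The error $\varepsilon_t$ is independent of $\{X_u:u<t\}$, and its density $q$ is bounded, continuous and positive on $\R$.
\item[(a2)] The function $g$ is continuous and nonconstant, and $\inf g=0$.
\item[(a3)] All $a_j$ are positive, and $r_j=a_{j+1}/a_j\to\beta\in(0,\infty)$.
\end{enumerate}

\noindent\textbf{Assumptions (b)}
\begin{enumerate}
\item[(b1)] The function $g$ has the form (\ref{quad}).
\item[(b2)] For some $\theta_0>0$, the density $q$ extends to a bounded analytic function on $\{z:|\Im z|<\theta_0(1+|\Re z|)\}$.
\item[(b3)] Either $\alpha_+\ne\alpha_-$ or $\alpha_+\cR^2\ne1$, where $\cR\in(0,\infty]$ is the radius of convergence of the Taylor series of $q$ at zero.
\item[(b4)] For some $c>0$, either $q(x)\le\exp(-|x|^c)$ for all large $|x|$, or $q(x)\ge|x|^{-c}$ for all large $|x|$ on one of the two half-lines.
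\item[(b5)] If $r_j=r_k$ with $j\ne k$, then $r_j=\beta$.
\end{enumerate}

\noindent We often use the following consequence of Schwarz reflection, which we call \emph{boundary uniqueness}. A function that is analytic in a half-plane or sector, and extends continuously by zero to a boundary segment, vanishes identically. Constants may change from line to line.

\proofof{Theorem \ref{th1}}
Put $q(x|v)=v^{-1/2}q(x/\sqrt v)$ and $c(x)=1+g(x)$. For $\Re s\ge0$ define
\[
N(x,s)=E\left[q(x|1+Z)\,(c(x)+W)^{-s}\right],\qquad M(s)=E(1+Z)^{-s}.
\]
These functions are bounded, continuous, and analytic in $\Re s>0$. By stationarity, $\int N(x,s)\,dx=E\sigma_1^{-2s}=M(s)$.

\emph{Step 1: removing the last error.} For imaginary $s$, let $\phi(s)=E|\varepsilon_0|^{-2s}$. For every Borel set $B$,
\[
E\left[|X_1|^{-2s}\,\mathbb{I}(X_0\in B)\right]=\phi(s)\int_BN(x,s)\,dx.
\]
Hence, for all $x$ and all imaginary $s$,
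\begin{equation}\label{phiN}
\phi(s)N(x,s)=\tilde\phi(s)\tilde N(x,s),\qquad\phi(s)M(s)=\tilde\phi(s)\tilde M(s).
\end{equation}
Since $\phi\ne0$ near zero, we get $N\tilde M=\tilde NM$ on a segment of the imaginary axis. Boundary uniqueness gives
\begin{equation}\label{NL}
N(x,s)=L(s)\tilde N(x,s),\qquad L(s):=M(s)/\tilde M(s),\qquad s>0.
\end{equation}

\emph{Step 2: the news function.} For $c\ge1$ let $F_s(c)=E(c+W)^{-s}$, and let $P_{s,c}$ be the probability with density $(c+W)^{-s}/F_s(c)$. We have
\[
P_{s,c}(W>2\epsilon)\le\left(\frac{c+\epsilon}{c+2\epsilon}\right)^s\frac1{P(W<\epsilon)}.
\]
By Lemma \ref{lemsmall}, $(Z,W)\to0$ in $P_{s,c}$-probability as $s\to\infty$, uniformly for bounded $c$. Therefore, locally uniformly in $x$,
\begin{equation}\label{Nasy}
N(x,s)=F_s(c(x))\,\{q(x)+o(1)\}.
\end{equation}
The same lemma gives $F_s(c)^{1/s}\to1/c$ and $L(s)^{1/s}\to1$. Taking $s$-th roots in (\ref{NL}), we obtain $c(x)=\tilde c(x)$, that is, $g=\tilde g$.

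\emph{Step 3: the error density.} The range $\mathcal I$ of $c(\cdot)$ is a nondegenerate interval. By (\ref{NL}) and (\ref{Nasy}), the functions $H_s=F_s/\{L(s)\tilde F_s\}$ converge, uniformly on compact subintervals of $\mathcal I$, to a continuous positive function $h$ such that $h(c(x))=\tilde q(x)/q(x)$.

Take $d>1$ and $c$ with both $c$ and $cd$ in the interior of $\mathcal I$, and put $u=(d-1)s$. The beta integral gives
\begin{equation}\label{betaint}
F_s(c)=\frac1{\mathrm{B}(u,s)}\int_0^\infty w^{u-1}F_{ds}(c+w)\,dw.
\end{equation}
After normalization, the integrand is the density of $(c+W)G_u/G_s$. Here $W$ is distributed as under $P_{s,c}$, the variables $G_u,G_s$ are gamma with shapes $u,s$, and the three are independent. This ratio tends to $c(d-1)$ in probability. So, in each model, restricting (\ref{betaint}) to $|c+w-cd|\le\epsilon$ changes it by a factor $1+o(1)$.

It follows that $L(s)H_s(c)/L(ds)$ equals $1+o(1)$ times a weighted average of $H_{ds}$ over $[cd-\epsilon,cd+\epsilon]$. Letting $s\to\infty$ and then $\epsilon\to0$, we find
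\[
L(ds)/L(s)\longrightarrow h(c)/h(cd).
\]
The left side does not involve $c$. Thus the increments of the continuous function $t\mapsto\log h(e^t)$ depend only on the length of the step, and this function is affine. Hence $h(c)=Cc^{-\rho}$, which is (\ref{tilt}).

We also obtain $L(ds)/L(s)\to d^\rho$ for $d>1$ close to one, and then for all $d>1$ by iteration. So the continuous function $L$ is regularly varying with index $\rho$, which implies \cite[Proposition 1.3.6]{BinGolTeu87}
\begin{equation}\label{index}
\log L(s)/\log s\longrightarrow\rho.
\end{equation}
This fact is used in the next proof.\eop

\proofof{Theorem \ref{th2}}
Let $q_k$ be the Taylor coefficients of $q$ at zero, and let $\tilde q_k^\pm$ be those of $C(1+\alpha_\pm x^2)^{-\rho}q(x)$. By Theorem \ref{th1}, the latter series represent $\tilde q$ on the two sides of zero. The density of $X_0$ is $Eq(x|1+Z)=E\tilde q(x|1+\tilde Z)$. Since $Z,\tilde Z\ge0$, we can expand both sides term by term for small $|x|$, obtaining
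\[
\tilde q_k^+=\tilde q_k^-=L\left(\frac{k+1}2\right)q_k,\qquad k\ge0.
\]
If $\alpha_+\ne\alpha_-$, the first equality with $k=2$ gives $\rho=0$. If $\alpha_+=\alpha_-$, then $\rho=0$ by (\ref{index}), (b3) and Lemma \ref{lemseries}. Both $q$ and $\tilde q$ integrate to one, so $\tilde q=q$.

Now $\phi=\tilde\phi$, and (\ref{phiN}) with boundary uniqueness gives $N=\tilde N$. We apply uniqueness of Laplace transforms in the variable $\log(c(x)+W)$. It shows that $E[q(x|1+Z)\mathbb{I}(W\in B)]$ is the same in both models, for all $x$ and all Borel sets $B$. Multiplying by $|x|^{-2s}$, with $s$ imaginary, and integrating over $x$ gives $\phi(s)E[(1+Z)^{-s}\mathbb{I}(W\in B)]$. By boundary uniqueness again, $E[(1+Z)^{-s}\mathbb{I}(W\in B)]$ is the same in both models for every $s>0$. These quantities determine the law of $(Z,W)$.\eop

\proofof{Theorem \ref{th3}}
By Theorems \ref{th1} and \ref{th2}, the two models share $g$, $q$ and the law of $(Z,W)$. In particular, both satisfy (b1) and (b2). Lemma \ref{lembeta} gives $\tilde\beta=\beta$. For $r\ne\beta$, let $K_r=\{j:r_j=r\}$, a finite set, and let $A_r$ be the function defined in (\ref{Ar}). By Lemma \ref{lemray}, $A_r$ and $\tilde A_r$ are proportional.

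\emph{Part (i).} The substitution $u=w/\sqrt\eta$ in (\ref{Ar}) and dominated convergence show that $\eta^{|K_r|/2}A_r(\eta)$ has a finite positive limit as $\eta\to\infty$. Hence $|K_r|=|\tilde K_r|$.

\emph{Part (ii).} By (b5) and part (i), for each $r\ne\beta$ either both sets are empty, or $K_r=\{k\}$ and $\tilde K_r=\{l\}$. It suffices to prove that $l=k$, because all the remaining ratios equal $\beta$ in both models and $a_1=\tilde a_1=1$. Put $d=(a_k/\tilde a_l)^{1/2}$. Laplace inversion in (\ref{single}) gives
\[
Q(u)\prod_{i<k}(1+a_iu^2)^{-1/2}=C\,Q(du)\prod_{i<l}(1+\tilde a_id^2u^2)^{-1/2},\qquad u>0.
\]
Thus $Q(du)/Q(u)\sim C'u^{l-k}$ as $u\to\infty$, with $C'>0$. Suppose that $l\ne k$. Then $d\ne1$, and by exchanging the two sides we may assume $d>1$. Summing logarithms over $u=1,d,\dots,d^{n-1}$, we get
\[
\frac{\log Q(d^n)}{(\log d^n)^2}\longrightarrow\frac{l-k}{2\log d}\ne0.
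\]
However, (b4), (\ref{Q}) and the boundedness of $q$ imply that $\log Q(u)/(\log u)^2$ tends either to $-\infty$ or to $0$. This is a contradiction.

\emph{Part (iii).} Here $Q(u)=Q(0)e^{-\kappa u^2}$ for some $\kappa>0$, and all $r_j<1$. By part (i), all $\tilde r_j\le1$, and equality is possible only if $\beta=1$. Suppose that $\tilde a\ne a$, and let $k$ be the first index with $r_k\ne\tilde r_k$, so that $a_j=\tilde a_j$ for $j\le k$. If $r_k=\beta$, then $\beta<1$, both sequences decrease strictly, and we exchange the models. We may therefore assume that $r:=r_k\ne\beta$.

Apply Lemma \ref{lemgauss} at $\eta_0=-\kappa/a_k$. The only $j\in K_r$ with $a_j=a_k$ is $k$, so high derivatives of $A_r$ are unbounded near $\eta_0$. The same must hold for $\tilde A_r$. Hence there is $l\in\tilde K_r$ with $\tilde a_l=a_k$. It is unique, since $\tilde a$ is nonincreasing and $r<1$. Comparing the exponents in Lemma \ref{lemgauss}, we find
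\begin{equation}\label{count}
k+|\{j\in K_r:j>k\}|=l+|\{j\in\tilde K_r:j>l\}|.
\end{equation}
Now $l>k$, because $\tilde a_j>a_k$ for $j<k$ and $\tilde r_k\ne r$. Also, $\tilde a_l=\tilde a_k$ forces $\tilde r_j=1$ for $k\le j<l$. So $K_r$ has as many elements below $k$ as $\tilde K_r$ has below $l$. By part (i), the two cardinalities in (\ref{count}) are then equal. This gives $l=k$, a contradiction.\eop

\proofof{Corollaries \ref{cor1} and \ref{cor2}}
Normal and Student densities satisfy (b2) and (b4). Iterating (\ref{garch}) gives
\[
\sigma_t^2=\omega+\sum_{j\ge1}\psi_j(|X_{t-j}|-\gamma X_{t-j})^2,\qquad\sum_j\psi_jz^j=\frac{\sum_{i=1}^p\alpha_iz^i}{1-\sum_j\beta_jz^j},
\]
with $\omega=\alpha_0/(1-\sum_j\beta_j)$. The remainder of the iteration tends to zero in probability, by stationarity and $\sum_j\beta_j<1$. The $\psi_j$ are positive, and they eventually satisfy a recursion with a primitive companion matrix. So (a3) follows from the Perron--Frobenius theorem. After normalization, $\alpha_\pm=\alpha_1(1\mp\gamma)^2/\omega$. Moreover, $\cR=\infty$ for normal errors and $\cR^2=\omega(\nu-2)$ for Student errors. Hence (b3) holds, and only (b5) remains to be checked.

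If $p,p'\le2$, then $r_{j+1}=\beta_1+\beta_2/r_j$ for all $j\ge1$, where $\beta_2=0$ if $p'=1$. A repeated value would recur periodically, so it must equal the limit.

For general orders, $r_j=r_k$ is the polynomial equation $\psi_{j+1}\psi_k=\psi_{k+1}\psi_j$ in the parameters, and it defines a null set unless it is an identity. If $p'\ge2$, it is not an identity for any $j\ne k$. Indeed, let only $\alpha_1,\beta_1,\beta_2$ be nonzero. Then $r_1=\beta_1$ is not fixed by the injective map $r\mapsto\beta_1+\beta_2/r$, so the ratios never reach their limit and are all distinct. If $p'=1$, then $r_j=\beta_1$ for $j\ge p$, while $r_k=\beta_1+\alpha_{k+1}/\psi_k$ for $k<p$. For $j<k<p$, the ratio $r_k$ varies with $\alpha_{k+1}$ and $r_j$ does not. In both cases, (b5) holds outside a countable union of null sets.

In Corollary \ref{cor2}, $r_j$ equals $\{j/(j+1)\}^{1+d}$ or $(j-d)/(j+1)$, and both sequences increase strictly. Theorem \ref{th3}(ii) now gives both corollaries.\eop

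\proofof{Proposition \ref{prop1}}
Put $v_+=m_+/(1-\beta)$ and $v_-=m_--\beta v_+>0$. For a probability $\mu$ on $[v_-,v_+]$, define
\[
G_\mu(x)=m(x)-\beta\,\frac{\int v\,q_0(x|v)\,\mu(dv)}{\int q_0(x|v)\,\mu(dv)}.
\]
This function takes values in $[v_-,m_+]$ and is jointly continuous in $(\mu,x)$, for the weak topology. Let $V\sim\mu$ and $\varepsilon\sim q_0$ be independent. The law of $G_\mu(\sqrt V\varepsilon)+\beta V$ is carried by $[v_-,v_+]$ and depends continuously on $\mu$. By the Schauder--Tychonoff theorem, this map has a fixed point $\mu$.

Write $G=G_\mu$. The recursion $X_t=\sqrt{V_t}\,\varepsilon_t$, $V_{t+1}=G(X_t)+\beta V_t$ has a stationary solution with $V_t\sim\mu$. It satisfies $V_t=\sum_j\beta^{j-1}G(X_{t-j})$ and
\[
E(X_1^2|X_0=x)=G(x)+\beta E(V_0|X_0=x)=m(x).
\]
The function $G$ is nonconstant, since otherwise $V_t$ and $m$ would be constant. Moving $\inf G>0$ into the intercept and normalizing as in section \ref{setup} gives a model in $\cA$.\eop

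\section{Supplementary results}\label{appB}

\subsection{Preliminary results}

\begin{lemma}\label{lemsmall}
(i) Under the assumptions (a), there is $C$ such that $Z/C\le W\le CZ$, and $P(Z<\epsilon)>0$ for all $\epsilon>0$.

(ii) Let $Y\ge0$ satisfy $P(Y<\epsilon)>0$ for all $\epsilon>0$. As $\lambda\to\infty$, we have $Ee^{-\lambda Y}=e^{-o(\lambda)}$, and $Y\to0$ in probability under the law proportional to $e^{-\lambda Y}dP$.
\end{lemma}
\pf The ratios $r_j$ are bounded away from zero and infinity, which gives the first claim. Choose $n$ such that $\sum_{j>n}a_jg(X_{-j})<\epsilon/2$ with positive probability. Given the earlier past, $(X_{-n},\dots,X_{-1})$ has a positive density. By (a2), the set $\{x:\sum_{j\le n}a_jg(x_j)<\epsilon/2\}$ is open and nonempty. This proves (i). Part (ii) follows from $Ee^{-\lambda Y}\ge e^{-\lambda\epsilon}P(Y<\epsilon)$ and $E[e^{-\lambda Y}\mathbb{I}(Y>2\epsilon)]\le e^{-2\lambda\epsilon}$.\eop

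\begin{lemma}\label{lemseries}
Let $f(x)=\sum f_kx^k$ have $f_0\ne0$ and radius of convergence $\cR\in(0,\infty]$. Let $\alpha,C>0$, with $\alpha\cR^2\ne1$. Suppose that $\tilde f(x)=C(1+\alpha x^2)^{-\rho}f(x)$ has coefficients $L_kf_k$, where $L_k>0$ and $\log L_k/\log k\to\rho$. Then $\rho=0$.
\end{lemma}
\pf The two series have the same radius of convergence, and exchanging them changes the sign of $\rho$. So it suffices to exclude $\rho>0$, in which case $L_k\to\infty$. Put $h(x)=C(1+\alpha x^2)^{-\rho}$. If $\alpha\cR^2>1$, then $h=\tilde f/f$ is meromorphic near $\pm\ii/\sqrt\alpha$, so $\rho$ is an integer and $h$ is rational.

If $\cR=\infty$, Parseval's identity on the circle $|x|=t$ gives
\[
\sum_kL_k^2|f_k|^2t^{2k}=O(t^{-4\rho})\sum_k|f_k|^2t^{2k},\qquad t\to\infty.
\]
This contradicts $\inf_kL_k>0$.

If $\cR<\infty$, then $h$ is single-valued and analytic in an annulus around $|x|=\cR$, whether $\alpha\cR^2$ is smaller or larger than one. Its Laurent coefficients satisfy $|h_l|\cR^l\le C'e^{-2\epsilon|l|}$ for some $\epsilon>0$, and $L_kf_k=\sum_jh_{k-j}f_j$. Put $b_j=|f_j|\cR^j$, so that $\limsup b_j^{1/j}=1$.

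We select peaks of this sequence, in the manner of P\'olya. For infinitely many $n$ we have $b_n\ge e^{-\epsilon n/2}$. For these $n$, let $k=k(n)$ maximize $b_je^{-\epsilon|j-n|}$ over $j$. Then $b_k>0$, and $k(n)\to\infty$ because the terms with bounded $j$ are $O(e^{-\epsilon n})$. Maximality also gives $b_j\le b_ke^{\epsilon|j-k|}$ for all $j$. Hence $L_kb_k\le C'b_k\sum_le^{-\epsilon|l|}$, which contradicts $L_k\to\infty$.\eop

\begin{lemma}\label{lemPL}
Let $\Delta$ be bounded and continuous on $\Re\lambda\ge0$, and analytic inside. If $\Delta$ decays exponentially along a ray $\arg\lambda=\psi\in(0,\pi/2)$, then it decays exponentially along the positive axis.
\end{lemma}
\pf Let $\Delta=O(e^{-c|\lambda|})$ on the ray. Choose $w$ with $\Re(we^{\ii\psi})=c$ and $\Re(we^{-\ii\psi})=0$, so that $\Re w=c/(2\cos\psi)>0$. The function $\Delta(\lambda)e^{w\lambda}$ is bounded on the sides of the angle $|\arg\lambda|\le\psi$, and it grows at most exponentially inside. Since the opening is less than $\pi$, the Phragm\'en--Lindel\"of theorem \cite[Section 5.61]{Tit39} shows that it is bounded in the angle.\eop

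\subsection{The contribution of a single ratio}

In this subsection we assume (a), (b1) and (b2). Put $U_j=g(X_{-j})^{1/2}$. By (b1), $U_j=\sigma_{-j}\,g(\varepsilon_{-j})^{1/2}$, and the second factor has density
\begin{equation}\label{Q}
Q(u)=\alpha_+^{-1/2}q(u/\sqrt{\alpha_+})+\alpha_-^{-1/2}q(-u/\sqrt{\alpha_-}),\qquad u\ge0.
\end{equation}
For a fixed integer $J\ge1$, we summarize the remote past by $\zeta=(\zeta_0,\dots,\zeta_J)$, where $\zeta_i=\sum_{j>J}a_{j-i}U_j^2$. Since $\inf_jr_j>0$,
\begin{equation}\label{zeta}
0\le\zeta_i\le C_J\zeta_0,\qquad\zeta_0\le Z.
\end{equation}
Given $\{X_t:t<-J\}$, the vector $(U_1,\dots,U_J)$ has density
\begin{equation}\label{f}
f(u,\zeta)=\prod_{i=1}^Jv_i^{-1/2}Q(u_i/\sqrt{v_i}),\qquad v_i=1+\zeta_i+\sum_{j=i+1}^Ja_{j-i}u_j^2,
\end{equation}
on $\R_+^J$. This function is bounded, continuous and positive.

\begin{lemma}\label{lembeta}
We have $\beta=\lim_{\lambda\to\infty}E[(W/Z)e^{-\lambda Z}]/Ee^{-\lambda Z}$.
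\end{lemma}
\pf For bounded continuous $\chi$, the expectation $E[\chi(\sqrt\lambda U_1,\dots,\sqrt\lambda U_J)e^{-\lambda Z}]$ equals
\[
\lambda^{-J/2}E\left[e^{-\lambda\zeta_0}\int_{\R_+^J}\chi(w)f(w/\sqrt\lambda,\zeta)e^{-\sum a_jw_j^2}\,dw\right].
\]
By (\ref{zeta}) and Lemma \ref{lemsmall}, $\zeta\to0$ in probability under the law proportional to $e^{-\lambda\zeta_0}dP$. So, under the law proportional to $e^{-\lambda Z}dP$, the variables $\lambda a_jU_j^2$, $j\le J$, converge jointly to independent gamma variables with shape $1/2$. For $n<J$,
\[
\left|\frac WZ-\beta\right|\le\sup_{j>n}|r_j-\beta|+\sup_j|r_j-\beta|\,\frac{\sum_{j\le n}a_jU_j^2}{\sum_{j\le J}a_jU_j^2}.
\]
The mean of the last fraction under that law tends to $n/J$. Now let $J\to\infty$ and then $n\to\infty$.\eop

\vspace{10pt}
For $r\ne\beta$, $K=K_r=\{j:r_j=r\}$ and $\eta>0$, define
\begin{equation}\label{Ar}
A_r(\eta)=\int_{\R_+^K}\prod_{i\ge1}v_i^{-1/2}\prod_{j\in K}Q(u_j/\sqrt{v_j})\,e^{-\eta a_ju_j^2}\,du,
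\end{equation}
where now $v_i=1+\sum_{j\in K,\,j>i}a_{j-i}u_j^2$. Only finitely many $v_i$ differ from one. We put $A_r=1$ if $K$ is empty. For $K=\{k\}$ we recover (\ref{single}).

\begin{lemma}\label{lemray}
Let two models in $\cA$ have the same $g$ and $q$, satisfying (b1) and (b2), and the same law of $(Z,W)$. Then, for each $r\ne\beta$, the ratio $A_r/\tilde A_r$ is constant on $(0,\infty)$.
\end{lemma}
\pf By Lemma \ref{lembeta}, the sign $\varsigma$ of $\beta-r$ is common to both models. Put
\[
T=\varsigma(W-rZ)=\sum_{j\ge1}b_jU_j^2,\qquad b_j=\varsigma a_j(r_j-r).
\]
Choose $J$ such that $b_j\ge a_j|\beta-r|/2$ for all $j>J$. The sets $K=\{j:b_j=0\}$ and $K_-=\{j:b_j<0\}$ are then contained in $\{1,\dots,J\}$. The remote part $\tau=\sum_{j>J}b_jU_j^2$ satisfies $\zeta_0/C\le\tau\le C\zeta_0$. Fix $\eta>0$. For $\lambda$ on the positive imaginary axis, the function $I(\lambda)=Ee^{-\lambda T-\eta Z}$ is the same in both models, and
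\begin{equation}\label{I}
I(\lambda)=E\left[e^{-\lambda\tau-\eta\zeta_0}\int_{\R_+^J}f(u,\zeta)\,e^{-\sum_{j\le J}(\lambda b_j+\eta a_j)u_j^2}\,du\right].
\end{equation}

\emph{Step 1: extension of $f$.} By (b2), there is $\theta\in(0,1/10)$ such that $Q$ is bounded and analytic on $\{|u|<5\theta\}\cup\{|\arg u|<5\theta\}$. We use the same $\theta$ in both models. Choose $\delta\in(0,\theta)$ with $4\delta^2\sum_{j\le J}a_j\le\theta$, and let
\[
D=\{|u|<2\delta\}\cup\{|\arg u|<2\theta\}.
\]
For $u\in D^J$ and $\zeta\ge0$, each $v_i$ in (\ref{f}) is within $\theta$ of a number with real part at least one and argument in $(-4\theta,4\theta)$. Hence $|v_i|\ge9/10$ and $|\arg v_i|<6\theta$, and $u_i/\sqrt{v_i}$ lies in the domain of $Q$. So $f$ is analytic in $u\in D^J$, jointly continuous, and bounded uniformly in $\zeta\ge0$.

\emph{Step 2: extension of $I$.} For $j\in K_-$,
\begin{equation}\label{angle}
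\Re(\lambda b_ju_j^2)=-|\lambda b_ju_j^2|\cos(\arg\lambda+2\arg u_j).
\end{equation}
This is nonnegative when $\arg\lambda+2\arg u_j\in[\pi/2,3\pi/2]$. The factors $e^{-\eta a_ju_j^2}$ provide Gaussian decay in $D$. So, for $\arg\lambda=\pi/2$, we may rotate the contours of the variables $u_j$, $j\in K_-$, one at a time, to the ray $\arg u_j=\theta$. The other contours remain real.

Because $\tau\ge0$, the rotated form of (\ref{I}) converges absolutely and uniformly on the sector $\pi/2-2\theta\le\arg\lambda\le\pi/2$. It defines a function, again denoted by $I$, which is continuous there and analytic inside. By boundary uniqueness, $I=\tilde I$ on this sector.

\emph{Step 3: the leading term.} Let $\arg\lambda=\pi/2-\theta$. For each $j\in K_-$, replace the initial piece $[0,\delta e^{\ii\theta}]$ of the contour by the segment $[0,\ii\delta]$, followed by the circular arc from $\ii\delta$ to $\delta e^{\ii\theta}$. On the segment, (\ref{angle}) is nonnegative. On the arc and on the rest of the ray, it is at least $|\lambda b_j|\delta^2\sin\theta$. Therefore, for some $c>0$,
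\begin{equation}\label{lead}
I(\lambda)=\ii^{|K_-|}I^*(\lambda)+O(e^{-c|\lambda|}),\qquad\arg\lambda=\pi/2-\theta,
\end{equation}
where
\[
I^*(\lambda)=E\left[e^{-\lambda\tau-\eta\zeta_0}\int f(u^*,\zeta)\exp\Big\{-\lambda\sum_{j\le J}|b_j|u_j^2-\eta\sum_{j\le J}a_j(u_j^*)^2\Big\}\,du\right].
\]
In this integral, $u_j\in[0,\delta]$ and $u_j^*=\ii u_j$ for $j\in K_-$, while $u_j^*=u_j\in\R_+$ for the other indices.

All the coefficients of $-\lambda$ are now nonnegative. So $I^*$ is bounded and continuous on $\Re\lambda\ge0$, and analytic inside. By (\ref{lead}) and Lemma \ref{lemPL}, there is $c'>0$ such that
\begin{equation}\label{close}
\ii^{|K_-|}I^*(\lambda)-\ii^{|\tilde K_-|}\tilde I^*(\lambda)=O(e^{-c'\lambda}),\qquad\lambda\to+\infty.
\end{equation}

\emph{Step 4: asymptotics on the positive axis.} In $I^*$, substitute $u_j=w_j/\sqrt\lambda$ for $j\notin K$, and factor out the Jacobian. The remaining inner integral is uniformly bounded. By dominated convergence, it has a limit as $\lambda\to\infty$ and $\zeta\to0$. Moreover, $\zeta\to0$ in probability under the law proportional to $e^{-\lambda\tau}dP$, by (\ref{zeta}) and Lemma \ref{lemsmall}. Comparing (\ref{f}) with (\ref{Ar}), we obtain
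\[
I^*(\lambda)=S(\lambda)\{A_r(\eta)+o(1)\},\qquad S(\lambda)=Ee^{-\lambda\tau}\prod_{j\le J,\,j\notin K}\frac{Q(0)}2\left(\frac{\pi}{\lambda|b_j|}\right)^{1/2}.
\]
The factor $S(\lambda)$ does not depend on $\eta$, and $S(\lambda)=e^{-o(\lambda)}$ by Lemma \ref{lemsmall}. Since $A_r(\eta)>0$, the error in (\ref{close}) is negligible, and $|I^*(\lambda)/\tilde I^*(\lambda)|\to1$. Hence $A_r(\eta)/\tilde A_r(\eta)=\lim_{\lambda\to\infty}\tilde S(\lambda)/S(\lambda)$ for every $\eta>0$.\eop

\subsection{Tied ratios with Gaussian errors}

\begin{lemma}\label{lemgauss}
Let $Q(u)=Q(0)e^{-\kappa u^2}$ with $\kappa>0$, let $r\ne\beta$, and let $K=K_r$ be nonempty. Then $A_r$ continues analytically to the upper half-plane. For $\eta_0<0$, put $K_0=\{j\in K:\eta_0a_j+\kappa=0\}$.
\begin{itemize}
\item If $K_0$ is empty, this continuation extends analytically to a neighborhood of $\eta_0$.
\item If $K_0=\{k\}$ and $b=|\{j\in K:j>k\}|$, then for each integer $n>(k+b)/2$ there is $C_n>0$ such that
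\[
|A_r^{(n)}(\eta_0+\ii\epsilon)|\sim C_n\,\epsilon^{(k+b)/2-n-1},\qquad\epsilon\downarrow0.
\]
\end{itemize}
\end{lemma}
\pf \emph{Step 1: continuation.} With $y_j=u_j^2$, and for $\Re\eta>0$, the function $A_r$ is a constant multiple of
\[
\int_{\R_+^K}\prod_{i\ge1}v_i^{-1/2}\prod_{j\in K}y_j^{-1/2}e^{-w_jy_j}\,dy,\qquad w_j=\eta a_j+\kappa/v_j,
\]
where $v_i=1+\sum_{j\in K,\,j>i}a_{j-i}y_j$. For $\eta$ in the open first quadrant, we may rotate all contours to $\arg y_j=-\pi/4$. Indeed, during the rotation $|v_i|\ge1$, and each $w_j$ stays in a compact subset of that quadrant.

Let $\Gamma=\{-5\pi/6<\arg y<-\pi/6\}$ and $\Sigma_i=\sum_{j\in K,\,j>i}|y_j|$. Uniformly on $\Gamma^K$,
\begin{equation}\label{cone}
|v_i|\asymp1+\Sigma_i,\qquad\Im(1/v_i)\asymp\Sigma_i/(1+\Sigma_i)^2.
\end{equation}
So $1/v_j$ lies in a compact subset of the closed upper half-plane which meets the real axis at most in $0$ and $1$. Put $\Omega=\{w\ne0:-\pi/6<\arg w<7\pi/6\}$. It follows that $w_j$ stays in a compact subset of $\Omega$ when $\eta$ ranges over a compact subset of the open upper half-plane. For $j\notin K_0$, the same holds when $\eta$ is close to $\eta_0$.

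For $w\in\Omega$, let $\ell(w)$ be the ray $\arg y=-\pi/4-(\arg w)/2$. It lies in $\Gamma$, and $\Re(wy)\ge|wy|/2$ on it. Note that $w_j$ depends only on variables with larger index. We integrate in increasing order of $j$, taking $y_j$ along $\ell(w_j)$. By Cauchy's theorem, this ray can be replaced by any ray in $\Gamma$ on which $\Re(w_jy_j)>0$, and so it can be kept fixed locally. By induction, each partial integral is analytic in $\eta$ and in the remaining variables, and it is bounded in the latter, locally uniformly in $\eta$. The final result agrees with the original integral in the first quadrant. This proves the continuation and the first claim.

\emph{Step 2: the singular point.} Let $K_0=\{k\}$ and $y'=(y_j)_{j\in K,\,j>k}$. Denote by $B(y_k,y',\eta)$ the result of integrating $\prod_iv_i^{-1/2}$ against $y_j^{-1/2}e^{-w_jy_j}dy_j$ for all $j\in K$ with $j<k$. It is analytic in $\eta$ near $\eta_0$. By (\ref{cone}) and Cauchy's estimates, $B$ and each of its $\eta$-derivatives are $O((1+|y_k|)^{-(k-1)/2})$ there.

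Put $y_k=-\ii t$. As $t\to\infty$, $y'\to0$ and $\eta\to\eta_0$, we have $v_i/t\to-\ii a_{k-i}$ for $i<k$, $v_i\to1$ for $i\ge k$, and $w_j\to\eta_0a_j$ for $j<k$. By dominated convergence,
\begin{equation}\label{Binf}
t^{(k-1)/2}B(-\ii t,y',\eta)\longrightarrow B_\infty\ne0.
\end{equation}

For $\eta$ near $\eta_0$ with $\Im\eta>0$, we integrate $y_k=-\ii t$ over $t>0$. For $j>k$, we use the rays $\ell(w_j)$ computed at $\eta_0$. We now differentiate $n$ times under the integral and set $\eta=\eta_0+\ii\epsilon$. Consider a term in which $n'$ derivatives fall on $e^{-w_ky_k}=e^{\ii w_kt}$. By (\ref{cone}), its integrand is bounded by
\[
C\,t^{n'-1/2}(1+t)^{-(k-1)/2}\exp\left\{-ct\left(\epsilon+\frac{\Sigma_k}{(1+\Sigma_k)^2}\right)-c\Sigma_k\right\}\prod_{j\in K,\,j>k}|y_j|^{-1/2}.
\]
The regions $t<1$ and $\Sigma_k>1$ contribute $O(1)$. In the remaining region, substitute $t=s/\epsilon$ and $|y_j|=\epsilon s_j$. Since $t^{n'}\le t^{n-1}$ there for $n'<n$, these terms are $O(\epsilon^{(k+b)/2-n})$.

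For the term $n'=n$, the directions $y_j/|y_j|$ have limits $e_j\in\Gamma$, and
\[
\ii w_kt\longrightarrow-s\Big(a_k+\sum_jz_js_j\Big),\qquad z_j=\ii\kappa a_{j-k}e_j,\qquad\Re z_j>0.
\]
By (\ref{Binf}) and dominated convergence, this term divided by $\epsilon^{(k+b)/2-n-1}$ tends to a nonzero multiple of
\[
\int_0^\infty s^{n-k/2}e^{-a_ks}\prod_{j\in K,\,j>k}\left(\frac\pi{z_js}\right)^{1/2}ds.
\]
Up to a nonzero factor, this is a convergent gamma integral. The second claim follows.\eop

\end{document}
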